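\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Stochastic control with model uncertainty when nature learns late:
pure strategies and the mixed value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust control of a possibly degenerate diffusion in S\^{\i}rbu's
strong formulation, where pure elementary feed-back strategies face open-loop
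controls of nature and the value solves the lower Isaacs equation. We let
nature's information arrive with a lag, and send the lag to zero. If the
diffusion matrix is nowhere zero, whatever its rank, the value converges to the
value over mixed strategies, although the controller has no randomizing device.
If the matrix vanishes on a set of action pairs that does not depend on time and
state, there are three cases. The limit solves the mixed Isaacs equation, or a
new Isaacs equation, or a first-order obstacle problem whose obstacle is the
mixed value. For a nowhere zero diffusion matrix, a switching cost proportional
to the lag produces a family of equations joining the mixed value to the lower
value.
\end{abstract}

\section{Introduction}
We study the robust control problem of \cite{S-note}. A controller watches a
diffusion and steers it with a pure, elementary feed-back strategy. Nature then
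selects the model through an open-loop control. All state equations are solved
in the strong sense. It is proved in \cite{S-note} that the value is the lower
value $V^-$ of the associated game, for every filtration of nature in which the
noise is a Brownian motion. Without the Isaacs condition, $V^-$ can be smaller
than the value $V^{mix}$ over mixed strategies. The last section of
\cite{S-note} asks whether the controller could reach $V^{mix}$ by randomizing,
and leaves open whether this can be modeled in the strong formulation at all.

We show that the answer turns on the assumption that nature learns the noise
instantly. Let her information arrive with a lag $\delta>0$, and change nothing
else. The latest fluctuations of the state are then known to the controller
alone, and can serve as random numbers. If the diffusion matrix $\sigma$ is never
the zero matrix, the value tends to $V^{mix}$ as $\delta\downarrow0$. No
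ellipticity is needed, the strategies remain pure, and the solutions remain
strong.

When $\sigma$ can vanish, nature may withhold the random numbers. While the
system is free of noise she can predict the controller, and prediction helps her
to keep it free of noise. The limit depends on whether she can return to this
situation after leaving it. If none of her actions ever silences the system
against all actions of the controller, she cannot. The limit is then the value
of a deterministic stopping game with pay-off $V^{mix}$
(Theorem~\ref{thm:main}). If the zero set of $\sigma$ does not depend on time and
state, we find the limiting equation in every case, and a necessary and
sufficient condition for the mixed value to be reached for all horizons and
pay-offs (Theorem~\ref{thm:three}). Finally, for nowhere zero $\sigma$, we
compute the limit when switching has a cost of order $\delta$
(Theorem~\ref{thm:cost}).

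Mixed positional strategies go back to \cite{KS}. For stochastic games,
$V^{mix}$ was obtained in \cite{BLQ} and \cite{S-mix}, where randomization is
part of the rules. Other rules, concerning the order of moves, lead to convex
combinations of the lower and upper Hamiltonians \cite{KaS,HS}. Control with a
fixed information delay is studied in \cite{SZ}. The use of private observations
in place of a coin is the classical idea of purification \cite{H,AKRRW}, and
randomness is treated as a limited resource in the repeated games of \cite{GV}.
We do not know of earlier work on the vanishing-lag limits found here.

The main difficulty is that nature controls the source of the random numbers.
She can make the noise arbitrarily faint and brief, and she chooses the drift
that accompanies it. We construct one function of the path whose law is, up to a
small error, at most a fixed multiple of the uniform law whenever there is any
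noise at all. This is enough to imitate a mixed action and, in
Theorem~\ref{thm:main}, to force the next piece of noise. That such weak sources
suffice for sampling is a known principle in computer science \cite{Z}. The
passage from one-shot games to equations follows the asymptotic Perron method
of \cite{S-asym}.

\section{Stochastic Control against a Lagged Nature}
\subsection{The Stochastic System}
For $0\le s\le T$ and $x\in\R^d$, the state follows
\begin{equation}\label{eq:SDE}
dX_t=b(t,X_t,u_t,v_t)\,dt+\sigma(t,X_t,u_t,v_t)\,dW_t,\qquad X_s=x.
\end{equation}
Here $W$ is a $d'$-dimensional Brownian motion with respect to a filtration
$\mathbb F=(\F_t)_{s\le t\le T}$ that satisfies the usual conditions and is
otherwise arbitrary. The controller chooses $u_t\in\U$ in order to maximize
$\E[g(X_T)]$, and nature chooses $v_t\in\V$. Matrices carry the Euclidean norm.

\medskip\noindent{\bf Standing assumption.} The spaces $(\U,d_\U)$ and $\V$ are
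compact metric. The maps $b,\sigma$ are continuous. They are locally Lipschitz
and of linear growth in $x$, uniformly in $(t,u,v)$. The function $g$ is bounded
and continuous.

\medskip
For $f\in C(\U\times\V)$ and probability measures $\mu,\nu$ we write
$f(\mu,\nu)=\iint f\,d\mu\,d\nu$, identifying points with Dirac measures, and
\[
\val f=\max_\mu\min_\nu f(\mu,\nu)=\min_\nu\max_\mu f(\mu,\nu).
\]
A \emph{game functional} is a non-decreasing map $\HH:C(\U\times\V)\to\R$ with
$\HH(0)=0$ and $\HH(f+c)=\HH(f)+c$ for constants $c$. Its Hamiltonian is
$H(t,x,p,M)=\HH\big(L(t,x,p,M;\cdot,\cdot)\big)$, where
\[
L(t,x,p,M;u,v)=b(t,x,u,v)\cdot p
+\tfrac12\operatorname{Tr}\big(\sigma\sigma^T(t,x,u,v)M\big).
\]
By Proposition~\ref{prop:perron} below, the Isaacs equation
\begin{equation}\label{eq:Isaacs}
-w_t-H(t,x,w_x,w_{xx})=0,\qquad w(T,\cdot)=g,
\end{equation}
has a unique bounded continuous viscosity solution. We call it simply the
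solution. The functionals $\HH^-(f)=\max_u\min_vf$ and $\HH^{mix}(f)=\val f$ give
the Hamiltonians $H^-\le H^{mix}$ and the solutions $V^-\le V^{mix}$.

\subsection{Nature without a Lag}
Let $(\mathcal B_t)$ be the raw natural filtration of $C([s,T];\R^d)$. Its
stopping times are called stopping rules.

\begin{Definition}[\cite{S-game,S-note}]
An elementary strategy is a map
\[
\alpha(t,y)=\sum_{k=1}^n\xi_k(y)\,1_{\{\tau_{k-1}(y)<t\le\tau_k(y)\}},
\]
where $n$ is a fixed integer, $s=\tau_0\le\dots\le\tau_n=T$ are stopping rules,
and $\xi_k$ is $\U$-valued and $\mathcal B_{\tau_{k-1}}$-measurable. These
strategies form the set $\mathcal A(s)$. The $\V$-valued $\mathbb F$-predictable
processes form the set $\mathcal V(s)$.
\end{Definition}

\begin{Theorem}[{\cite[Theorem 2.3]{S-note}}]\label{thm:sirbu}
For $\alpha\in\mathcal A(s)$ and $v\in\mathcal V(s)$, equation \eqref{eq:SDE} with
$u_t=\alpha(t,X)$ has a unique strong solution, and
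\[
\sup_{\alpha\in\mathcal A(s)}\ \inf_{v\in\mathcal V(s)}\E[g(X_T)]=V^-(s,x).
\]
\end{Theorem}
The solution is built from one stopping rule to the next, so uniqueness also
holds up to any stopping time. Two elementary strategies can be concatenated at
a stopping rule \cite[Proposition 3.3]{S-note}.

\subsection{Nature with a Lag}
For $\delta>0$, let $\mathcal V_\delta(s)$ consist of the $\V$-valued processes
that are predictable with respect to $(\F_{(t-\delta)\vee s})_t$. Define
\[
V_\delta(s,x)=\sup_{\alpha\in\mathcal A(s)}\ \inf_{v\in\mathcal V_\delta(s)}
\E[g(X_T)],\qquad V_{0+}=\lim_{\delta\downarrow0}V_\delta .
\]
The limit exists because $V_\delta$ is non-decreasing in $\delta$. Nature still
chooses after $\alpha$, so at time $t$ she knows the state and the controller's
actions up to time $t-\delta$.

For $\alpha\in\mathcal A(s)$ and a Borel function $v:[s,T]\to\V$, let
$y=y^{\alpha,v}$ solve
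\begin{equation}\label{eq:ODE}
\dot y_t=b(t,y_t,\alpha(t,y),v_t),\qquad y_s=x.
\end{equation}
For $\tau\in[s,T]$, call $(v,\tau)$ \emph{quiet for $\alpha$} if
$\sigma(t,y_t,\alpha(t,y),v_t)=0$ for a.e.\ $t\in[s,\tau]$. In that case $X=y$ on
$[s,\tau]$. Every pair $(v,s)$ is quiet. Put
\begin{equation}\label{eq:Lambda}
\Lambda(s,x)=\sup_{\alpha\in\mathcal A(s)}\ \inf_{(v,\tau)\text{ quiet for }\alpha}
V^{mix}\big(\tau,y^{\alpha,v}_\tau\big).
\end{equation}
We use the following condition, which holds if $\sigma$ is nowhere zero.

\medskip\noindent{\bf (N)} For every $(t,x,v)$ there is $u\in\U$ with
$\sigma(t,x,u,v)\ne0$.

\begin{Theorem}\label{thm:main}
Under the standing assumption:
\begin{enumerate}
\item $V^-\le V_{0+}\le\Lambda\le V^{mix}$.
\item If {\rm(N)} holds, then $V_{0+}=\Lambda$.
\item If {\rm(N)} holds and some $u$ satisfies $\sigma(s,x,u,v)\neq0$ for all $v$,
then $V_{0+}(s,x)=V^{mix}(s,x)$. In particular, $V_{0+}=V^{mix}$ if $\sigma$ is
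nowhere zero.
\end{enumerate}
\end{Theorem}

To obtain equations, with or without (N), we assume:

\medskip\noindent{\bf (Z)} There is a set $Z\subset\U\times\V$ such that, for
every $(t,x)$, we have $\sigma(t,x,u,v)=0$ if and only if $(u,v)\in Z$.

\medskip\noindent
The set $Z$ is compact. If $(u,v)\in Z$, we call $v$ a \emph{quiet reply} to $u$.
Put
\[
\HH^q(f)=\sup_{u\in\U}\ \inf_{v:\,(u,v)\in Z}f(u,v),\qquad
H^q(t,x,p)=\HH^q\big(b(t,x,\cdot,\cdot)\cdot p\big),
\]
with $\inf\emptyset=+\infty$. If every $u$ has a quiet reply, $\HH^q$ is a game
functional and $H^q$ is its Hamiltonian.

\begin{Theorem}\label{thm:three}
Under the standing assumption and {\rm(Z)}, exactly one of the following occurs.
\begin{enumerate}
\item Some $u$ has no quiet reply. Then $V_{0+}=V^{mix}$.
\item Some $v_0$ is a quiet reply to every $u$. Then $V_{0+}$ is the solution of
\eqref{eq:Isaacs} with $H=\min\{H^{mix},H^q\}$.
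\item Every $u$ has a quiet reply, but there is no common one. Then $V_{0+}$ is
the unique bounded continuous viscosity solution of
\[
\max\big\{-w_t-H^q(t,x,w_x),\ w-V^{mix}\big\}=0,\qquad w(T,\cdot)=g.
\]
\end{enumerate}
Moreover, $V_{0+}=V^{mix}$ for every horizon in $(0,T]$ and every bounded
continuous $g$ if and only if $H^q\ge H^{mix}$ everywhere.
\end{Theorem}

A controller who wants to stay unpredictable must switch often, so we now charge
for switching. Let $\Var(u)$ be the sum of the $d_\U$-lengths of the jumps of
$u_t=\alpha(t,X)$. For $\kappa\ge0$, define $\HH^{(\kappa)}(f)$ as the number
$\lambda$ for which
\begin{equation}\label{eq:cell}
\lambda+\psi(u)=\val\big[(u',v)\mapsto f(u',v)-\kappa\,d_\U(u,u')+\psi(u')\big],
\qquad u\in\U,
\end{equation}
has a solution $\psi\in C(\U)$. Lemma~\ref{lem:cell} shows that this defines a
game functional. It is the long-run value of a repeated game with moving costs,
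of the kind studied in \cite{FS}. Let $V^{(\kappa)}$ be the corresponding solution
of \eqref{eq:Isaacs}.

\begin{Theorem}\label{thm:cost}
Under the standing assumption, let $\sigma$ be nowhere zero. For each
$\kappa\ge0$,
\[
\lim_{\delta\downarrow0}\ \sup_{\alpha\in\mathcal A(s)}\
\inf_{v\in\mathcal V_\delta(s)}\E\big[g(X_T)-\kappa\delta\Var(u)\big]
=V^{(\kappa)}(s,x).
\]
The right side is continuous and non-increasing in $\kappa$. It equals
$V^{mix}(s,x)$ at $\kappa=0$ and tends to $V^-(s,x)$ as $\kappa\to\infty$.
\end{Theorem}

None of the limits identified in these theorems depends on $\mathbb F$.

\section{Proofs}
We do not use a dynamic programming principle for $V_\delta$. Each bound is
obtained by building a strategy from a piecewise smooth sub-solution or
super-solution of the limiting equation.

\subsection{Reduction to One-Shot Games}
Let $\HH$ be a game functional. Let $O$ be either identically $+\infty$, or bounded
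and continuous with $O(T,\cdot)\ge g$. Consider
\begin{equation}\label{eq:obstacle}
\max\{-w_t-H(t,x,w_x,w_{xx}),\ w-O\}=0,\qquad w(T,\cdot)=g.
\end{equation}
Extend $b,\sigma,O$ to $-1\le t<0$ by their values at $t=0$. For smooth $\varphi$
and $z=(t,x)$ write
\[
\mathcal D\varphi(z)=\varphi_t(z)+L(z,\varphi_x(z),\varphi_{xx}(z);\cdot,\cdot)
\in C(\U\times\V).
\]

\begin{Lemma}\label{lem:comp}
Let $-1\le t_-<T$. Let $w^1$ be a bounded USC viscosity sub-solution and $w^2$ a
bounded LSC viscosity super-solution of the equation in \eqref{eq:obstacle} on
$(t_-,T)\times\R^d$. If $w^1\le w^2$ at $t=T$, then $w^1\le w^2$ for $t>t_-$.
\end{Lemma}
Proof: The usual argument applies, because
$\HH(f)-\HH(f')\le\max(f-f')$. Take $\zeta=e^{-at}(1+|x|^2)$ with $a$ so large
that $\mathcal D\zeta\le0$. If the claim fails, then for a small $\eps>0$ the
maximum of
\[
w^1(t,x)-w^2(t,y)-\eps\zeta(t,x)-\eps\zeta(t,y)-\frac{\eps}{t-t_-}-n|x-y|^2
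\]
is bounded below by a positive number independent of $n$. The maximizers stay in
a compact set and satisfy $n|x-y|^2\to0$. For large $n$ they have $t<T$ and, since
$w^1\le O$, also $w^2(t,y)<O(t,y)$. Both differential inequalities therefore
apply. The theorem of sums \cite[Theorem 8.3 and Example 3.6]{CIL} and the local
Lipschitz bounds give $\eps/(t-t_-)^2\le C_\eps\, n|x-y|^2$, a contradiction.
$\diamond$

\begin{Definition}
Let $w$ be continuous on $[-1,T]\times\R^d$ and constant outside a compact set.
It is a \emph{patched sub-solution} if $w\le O$, $w(T,\cdot)\le g$, and the
following holds. There are $r>0$ and finitely many smooth functions, each constant
outside a compact set, such that at every $z\in(-1,T)\times\R^d$ one of them,
$\varphi$, satisfies
\begin{equation}\label{eq:patch}
w(z)=\varphi(z),\qquad w(z')\ge\varphi(z')\ \text{ if }|z'-z|<r,\qquad
\HH(\mathcal D\varphi(z))\ge0.
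\end{equation}
It is a \emph{patched super-solution} if $w(T,\cdot)\ge g$ and the same touching
property holds, with the inequalities in \eqref{eq:patch} reversed, at the points
where $w<O$.
\end{Definition}

The next result is an analytic form of the construction in \cite{S-game,S-asym}.

\begin{Proposition}\label{prop:perron}
Equation \eqref{eq:obstacle} has a unique bounded continuous viscosity solution.
On each compact subset of $[0,T]\times\R^d$ it is a uniform limit of patched
sub-solutions, and also of patched super-solutions.
\end{Proposition}
Proof: For large $K$, the constants $-K$ and $K$ are a patched sub-solution and a
patched super-solution. The first class is stable under maxima and the second
under minima. Their members are viscosity sub- and super-solutions, since a test
function that touches $w$ also touches the function $\varphi$ of
\eqref{eq:patch}. Let $\underline w$ be the supremum of the first class and
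$\overline w$ the infimum of the second. They are LSC and USC respectively, and
$-K\le\underline w\le\overline w\le K$ for $t>-1$ by Lemma~\ref{lem:comp}.

Suppose that $\underline w$ is not a super-solution. Then a smooth $\varphi$
touches it strictly from below at an interior point $z_0$ where $\varphi<O$ and
$\HH(\mathcal D\varphi)>0$. Choose a closed ball around $z_0$, of small radius
$\rho$, and $\eta>0$, such that $\varphi+\eta<O$ and
$\HH(\mathcal D\varphi)>0$ on the ball, and $\varphi+\eta<\underline w$ on the
shell $\rho/2\le|z-z_0|\le\rho$. By compactness and stability under maxima, some
patched sub-solution $w$ exceeds $\varphi+\eta$ on the shell. Replace $w$ by
$w\vee(\varphi+\eta)$ on the ball. The result is a patched sub-solution: where $w$
has changed, use $\varphi+\eta$, cut off outside the ball, with radius $\rho/2$.
It exceeds $\underline w$ at $z_0$, a contradiction.

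Next let $c<g(x_0)$. On a small half-ball around $(T,x_0)$, patch the constant
$-K$ in the same way with $c-A|x-x_0|^2-A'(T-t)$, taking first $A$ and then $A'$
large. This shows $\underline w(T,x_0)\ge c$. Hence $\underline w(T,\cdot)\ge g$.

Symmetric arguments show that $\overline w$ is a sub-solution of $-w_t-H=0$ with
$\overline w(T,\cdot)\le g$. If $O(z_0)<c$, patching $K$ near $z_0$ with
$c+A|z-z_0|^2$ gives $\overline w(z_0)\le c$, so $\overline w\le O$.
Lemma~\ref{lem:comp} now gives $\overline w=\underline w$, and uniqueness. Dini's
theorem for directed families gives the uniform approximation. $\diamond$

\begin{Lemma}\label{lem:step}
Let $w$ be a patched sub-solution and $\eps>0$. There are $h_0>0$, a finite set
$\LL\subset\{f:\HH(f)\ge0\}$ and a Borel map $z\mapsto\ell_z\in\LL$ such that, for
all predictable $u,v$ and $s\le t<t'\le(t+h_0)\wedge T$,
\[
\E\Big[w(t',X_{t'})-w(t,X_t)-\int_t^{t'}\ell_{(t,X_t)}(u_r,v_r)\,dr\,\Big|\,\F_t\Big]
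\ge-\eps(t'-t)(1+|X_t|^4).
\]
For a patched super-solution one can take $\LL\subset\{f:\HH(f)\le0\}$, and the
left side is at most $\eps(t'-t)(1+|X_t|^4)$ on $\{w(t,X_t)<O(t,X_t)\}$.
\end{Lemma}
Proof: At each $z$ select the first $\varphi$ that satisfies \eqref{eq:patch}. This
is a Borel choice. The maps $z\mapsto\mathcal D\varphi(z)$ are finite in number,
continuous and compactly supported. We can therefore round the selected
$\mathcal D\varphi(z)$ to an element $\ell_z$ of a finite $\eps/4$-net chosen among
these functions. With a constant $A=A(w,\eps)$ we then have, for all $z'$,
\[
w(z')\ge\varphi(z')-A|z'-z|^4,\qquad
\|\mathcal D\varphi(z')-\ell_z\|_\infty\le\eps/2+A|z'-z|^4 .
\]
Apply It\^o's formula to the $\varphi$ selected at $(t,X_t)$, and use
$\E[|X_r-X_t|^4|\F_t]\le C(1+|X_t|^4)(r-t)^2$. Super-solutions are treated in the
same way. $\diamond$

\medskip
From now on we fix $(s,x)$ with $s<T$. In the proofs of the theorems, $C$ depends
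only on the data and on $x$. In particular $\E\sup_t|X_t|^4\le C$ for all
controls. Given $w$ and $\eps$, put $B=1+\max_{\ell\in\LL}\|\ell\|_\infty$. We use a
grid $t_j=s+jh$ with $h=(T-s)/m\le h_0$, call $I_j=(t_j,t_{j+1}]$ a \emph{period},
and write $\ell_j=\ell_{(t_j,X_{t_j})}$. When $O=+\infty$, Lemma~\ref{lem:step}
gives
\begin{equation}\label{eq:sum}
\pm\Big(\E[g(X_T)]-w(s,x)-\E\sum_j\int_{I_j}\ell_j(u_r,v_r)\,dr\Big)\ge-C\eps,
\end{equation}
with the sign $+$ for sub-solutions and $-$ for super-solutions.

Nature imitates a mixed action by classical chattering. For a finitely supported
$\nu$ and $\rho>0$, let $v^\nu$ be a deterministic $\rho$-periodic step function
that spends the fraction $\nu(\{v\})$ of each cycle at $v$. For every interval $J$
and every $u\in\U$,
\begin{equation}\label{eq:chatter}
\Big|\int_J\big[f(u,v^\nu_r)-f(u,\nu)\big]dr\Big|\le2\rho\|f\|_\infty .
\end{equation}
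An elementary strategy has a bounded number of switches, and nature chooses $\rho$
afterwards. The sum of these errors can thus be made arbitrarily small, uniformly
over paths.

\subsection{Random Numbers from the State}
Call an interval $I=(t,t']$ \emph{noisy} if
$\int_I|\sigma(r,X_r,u_r,v_r)|^2dr>0$. Say that a control is \emph{fixed in advance
on $I$} if its restriction to $I$ is measurable for the product of the Borel sets
and $\F_t$. A control in $\mathcal V_\delta(s)$ is fixed in advance on every
interval of length at most $\delta$.

\begin{Lemma}\label{lem:seed}
Fix $I=(t,t']$, $R>0$, $\beta>0$ and an integer $N$. There is a Borel function $S$
of the path on $[t,t']$, with values in $\{0,\dots,N-1\}\cup\{*\}$, that has the
following properties whenever $u$ and $v$ are fixed in advance on $I$.
\begin{enumerate}
\item Almost surely, $S(X)\ne*$ if and only if $I$ is noisy.
\item On $\{|X_t|\le R\}$, for every $A\subset\{0,\dots,N-1\}$,
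\[
\PP(S(X)\in A\,|\,\F_t)\le C_d\,\frac{|A|}{N}+\beta,\qquad C_d=6d(1+\sqrt d).
\]
\end{enumerate}
\end{Lemma}
No lower bound on the amount of noise is assumed.

\medskip\noindent
Proof: Divide $I$ into intervals of a small length $\eta$. For such an interval $J$
and a path $y$, let $Q^i_J$ be the upper limit of the sums of squared increments of
the coordinate $y^i$ along the dyadic partitions of $J$. Put $Q_J=\sum_iQ_J^i$. For
$y=X$ these sums converge a.s.\ to the quadratic variations, since their $L^2$
errors decay geometrically. If no $J$ has $0<Q_J<\infty$, put $S=*$. This gives the
first property. Otherwise take the first such $J$, with right endpoint $r_1$. Let
$i$ be the first index that maximizes $Q_J^i$, let $e\in\mathbb Z$ satisfy
$2^e\le\sqrt{Q_J}<2^{e+1}$, and put
\[
S(y)=\lfloor N2^{-e}y^i(r_1)\rfloor\bmod N .
\]

By conditioning on $\F_t$ we may assume that $X_t,u,v$ are deterministic. Let
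$\bar x$ solve $\dot{\bar x}_r=b(r,\bar x_r,u_r,v_r)$ with $\bar x_t=X_t$, and put
$\bar\sigma_r=\sigma(r,\bar x_r,u_r,v_r)$. If $\bar\sigma=0$ a.e., then $X=\bar x$
and $S=*$. Otherwise let $J$ be the first interval with
$q=\int_J|\bar\sigma_r|^2dr>0$. Before $J$ we have $X=\bar x$. On the event
$\{Q_J=0\}$ the stochastic integral vanishes on $J$, so $X=\bar x$ on $J$ and
$Q_J=q>0$. This event is therefore null. Thus the rule selects this deterministic
interval $J$ almost surely.

The path $\bar x$ stays in a ball determined by $R$. Compose $b$ and $\sigma$ with
the projection onto the ball whose radius is larger by one. This makes them
globally Lipschitz, and changes $X$ on $J$ only with probability $O(\eta)$. Let
$G=\int_J\bar\sigma_r\,dW_r$, and let $q^i$ be the variance of $G^i$. Gronwall's
lemma gives $\E|X_r-\bar x_r|^2\le C_R\,q$ on $J$. The Lipschitz bounds then give
\[
\E|X_{r_1}-\bar x_{r_1}-G|^2+\E\big|\sqrt{Q_J}-\sqrt q\big|^2
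+\sum_i\E\Big|\sqrt{Q^i_J}-\sqrt{q^i}\Big|^2\le C_R\,\eta\,q .
\]
These errors are relative to $q$, so they are useful however small $q$ is. We can
choose $\eta$, independently of the controls, so that outside an event of
probability $\beta$ the projection has no effect and each of these differences is
at most $\sqrt q\,\min\{1/(4N),1/(4\sqrt d)\}$.

Outside that event the selected $e$ and $i$ satisfy
\[
\tfrac38\sqrt q<2^e\le\tfrac54\sqrt q,\qquad
\sqrt{q^i}\ge\tfrac12\sqrt{q/d},\qquad
N2^{-e}|X_{r_1}-\bar x_{r_1}-G|<1 .
\]
At most $2d$ deterministic pairs $(e,i)$ satisfy the first two conditions. If
$S\in A$, then for one of them
\[
\lfloor N2^{-e}(\bar x^i_{r_1}+G^i)\rfloor\in A+\{-1,0,1\}\pmod N .
\]
For each such pair, $2^{-e}G^i$ has standard deviation at least $2/(5\sqrt d)$, so
its density is unimodal and at most $\sqrt d$. Its density modulo $1$ is then at
most $1+\sqrt d$. The last event has probability at most $3(1+\sqrt d)|A|/N$, and
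we sum over the pairs. $\diamond$

\medskip
We call a value $S\ne*$ a \emph{seed}. Let $\mathcal M$ be a finite set of finitely
supported probability measures on $\U$ with rational weights. Using a common
denominator $D\ge2$, write each $\mu\in\mathcal M$ as the uniform law on a list
$u^\mu(0),\dots,u^\mu(D-1)$, with repetitions allowed. Let $N=D^k$ and split each
period into $k$ equal parts. For $a\in\{0,\dots,N-1\}$ with digits $a_1,\dots,a_k$
in base $D$, let $u^{\mu,a}$ be the control equal to $u^\mu(a_i)$ on the $i$-th
part. Given a finite set $\mathcal K\subset C(\U\times\V)$ and $\theta>0$, call $a$
\emph{fair for $I_j$} if
\begin{equation}\label{eq:fair}
\Big|\int_{I_j}\big[f(u^{\mu,a}_r,v_r)-f(\mu,v_r)\big]dr\Big|\le\theta h
\qquad\text{for all }\mu\in\mathcal M,\ f\in\mathcal K .
\end{equation}

\begin{Lemma}\label{lem:fair}
Given the grid, $\mathcal M,\mathcal K,R$ and $\theta$, one can choose $k$, and
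functions $S_i$ as in Lemma~\ref{lem:seed} for the periods $I_i$, with the following
property. Let $v\in\mathcal V_\delta(s)$ with $\delta\ge h$, and let $u$ be fixed in
advance on each period. Then, with probability at least $1-\theta$, every seed
$S_i(X)$ with $|X_{t_i}|\le R$ is fair for every later period $I_j$ with
$t_{j+1}\le t_i+\delta$.
\end{Lemma}
Proof: Fix a path of $v$ and let $a$ be uniform. The integral in \eqref{eq:fair} is
a sum of $k$ independent centered terms, and its variance is at most
$h^2\|f\|_\infty^2/k$. The set $A_j$ of values that are not fair for $I_j$ therefore
satisfies
\[
\frac{|A_j|}{N}\le\pi_k:=
\frac{|\mathcal M|\,|\mathcal K|\max_{f\in\mathcal K}\|f\|^2_\infty}{k\theta^2}.
\]
If $t_{j+1}\le t_i+\delta$, then $A_j$ is $\F_{t_i}$-measurable. This is where the
lag is used. By Lemma~\ref{lem:seed}, the probability of a failure for some pair
$(i,j)$ is at most $m^2(C_d\pi_k+\beta)$. Take $k$ large and $\beta$ small.
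$\diamond$

\medskip
When switching is costly we cannot average over many digits, and we need single
draws that are nearly unbiased.

\begin{Lemma}\label{lem:coin}
Let $\sigma$ be nowhere zero and let $R,\beta>0$. There are $\lambda,\eta_0>0$ with
the following property. If $\eta\le\eta_0$ and $u,v$ are fixed in advance on
$(t,t+\eta]$, then the fractional part $\Theta$ of
$\lambda|X_{t+\eta}-X_t|^2/\eta$ satisfies
$\big|\PP(\Theta\in J|\F_t)-|J|\big|\le\beta$ on $\{|X_t|\le R\}$, for every
interval $J\subset[0,1)$.
\end{Lemma}
Proof: Condition on $\F_t$. The vector $(X_{t+\eta}-X_t)/\sqrt\eta$ is within
$C_R\sqrt\eta$ in $L^2$ of the centered Gaussian vector
$G=\eta^{-1/2}\int_t^{t+\eta}\sigma(r,X_t,u_r,v_r)\,dW_r$. The covariance of $G$ is
bounded and has an eigenvalue at least $c_R>0$. Hence
$|\E e^{i\xi|G|^2}|\le(2c_R|\xi|)^{-1/2}$, and for integers $k\ge1$,
\[
|\E e^{2\pi ik\Theta}|\le(4\pi c_Rk\lambda)^{-1/2}+C_R\,k\lambda\sqrt\eta .
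\]
By the Erd\H{o}s--Tur\'an inequality, the quantity to be estimated is at most an
absolute constant times $1/k_0+\sum_{k\le k_0}|\E e^{2\pi ik\Theta}|/k$, for any
$k_0$. Choose $k_0$, then $\lambda$, then $\eta_0$. $\diamond$

\subsection{Proof of Theorem \ref{thm:main}}
We have $V^-\le V_{0+}$ by Theorem~\ref{thm:sirbu}, and $\Lambda\le V^{mix}$ by
taking $\tau=s$. Item 3 follows from item 2, because against the constant strategy
$u$ only pairs with $\tau=s$ are quiet. It remains to compare $V_{0+}$ with
$\Lambda$. Let $\mathcal C$ be a compact set that contains the graphs of all
solutions of \eqref{eq:ODE}.

\medskip\noindent{\bf Upper bound.} Take a patched super-solution $w$ for
$\HH^{mix}$ with $w\le V^{mix}+\eps$ on $\mathcal C$, and fix a grid. For each
$\ell\in\LL$ choose a finitely supported $\nu_\ell$ with $\ell(u,\nu_\ell)\le\eps$
for all $u$.

Let $(v,\tau)$ be quiet for $\alpha$. Nature follows $v$ until $\tau$. The grid cuts
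$(\tau,T]$ into at most $m$ cells. On a cell $(t,t']$ she plays a fixed action until
$(t+\delta)\wedge t'$, and then $v^{\nu_\ell}$ with $\ell=\ell_{(t,X_t)}$. This
control belongs to $\mathcal V_\delta(s)$. Apply Lemma~\ref{lem:step} on each cell,
use \eqref{eq:chatter}, and let $\rho\downarrow0$. We obtain
\[
\inf_{v'\in\mathcal V_\delta(s)}\E[g(X_T)]
\le V^{mix}(\tau,y_\tau^{\alpha,v})+C\eps+Bm\delta .
\]
Thus $V_\delta(s,x)\le\Lambda(s,x)+C\eps+Bm\delta$. Let $\delta\downarrow0$ and then
$\eps\downarrow0$.

\medskip\noindent{\bf Lower bound under (N).} Fix $\delta,\eps>0$.

\emph{Step 1: parameters.} Take a patched sub-solution $w$ for $\HH^{mix}$ with
$w\ge V^{mix}-\eps$ on $\mathcal C$. Choose $R$ so that
$\PP(\sup_t|X_t|>R)\le\eps/B$ for all controls. The family
\[
\Sigma=\big\{|\sigma(t,z,\cdot,\cdot)|:\ 0\le t\le T,\ |z|\le R\big\}
\]
is compact in $C(\U\times\V)$. By (N) and compactness, there is a finite set
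$\U_0\subset\U$ with $\max_{u\in\U_0}f(u,v)>0$ for all $f\in\Sigma$ and $v\in\V$. For
$\ell\in\LL$ choose a finitely supported $\mu_\ell$ with rational weights that
charges every point of $\U_0$ and is nearly optimal in $\val\ell$. Then, for some
$c>0$,
\begin{equation}\label{eq:mu}
\ell(\mu_\ell,v)\ge-\eps,\qquad f(\mu_\ell,v)\ge4c
\qquad(\ell\in\LL,\ f\in\Sigma,\ v\in\V).
\end{equation}
Let $\mathcal M=\{\mu_\ell:\ell\in\LL\}$, let $\mathcal K$ be the union of $\LL$ and a
finite $c$-net contained in $\Sigma$, and let $\theta=\min\{c,\eps/B\}$. Choose
$h\le\min\{h_0,\delta/2\}$ so small that the following hold for all controls.
\begin{itemize}
\item[(a)] If $I_j$ is not noisy and $\sup_t|X_t|\le R$, then
$|\sigma(t_j,X_{t_j},u_r,v_r)|\le c$ for a.e.\ $r\in I_j$.
\item[(b)] $\E|w(\tau',X_{\tau'})-w(\tau,X_\tau)|\le\eps$ for all stopping times
$\tau\le\tau'\le(\tau+h)\wedge T$.
\end{itemize}
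For (a), note that $X$ is then Lipschitz on $I_j$ with a constant that depends only
on $R$, and use the uniform continuity of $\sigma$. For (b), use that of $w$. Take
the functions $S_j$ from Lemma~\ref{lem:fair}.

\emph{Step 2: play before the first noise.} Let $\alpha^0$ be $\eps$-optimal in
\eqref{eq:Lambda}. We modify it so that it does not react to noise, because a
reaction could spoil the first seed. Successively in $k$, replace $\xi_k$ by the
preceding action on the paths that have infinite variation on $[s,\tau_{k-1}]$. The
strategy remains elementary and is unchanged on Lipschitz paths, so it remains
$\eps$-optimal.

Play $\alpha^0$ against $v\in\mathcal V_\delta(s)$. Define $y=y^{\alpha^0,v}$
pathwise, and let $\tau$ be the largest time for which $(v,\tau)$ is quiet. This is a
stopping time, and $X=y$ on $[s,\tau]$ by uniqueness. Almost surely, $(s,t]$ is noisy
for every $t>\tau$. Indeed, otherwise $X$ would solve \eqref{eq:ODE} on $[s,t]$, and
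$(v,t)$ would be quiet. So all switches after $\tau$ are cancelled, and the realized
control is
\[
u_t=\alpha^0(t,y)\ \text{ for }t\le\tau,\qquad
u_t=\alpha^0(\tau+,y)\ \text{ for }t>\tau .
\]
Here we use that the action just after $\tau$ is determined by the path up to
$\tau$. The restriction of $u$ to $(s,t]$ is thus a function of the restriction of
$v$ to $(s,t]$. In particular, $u$ is fixed in advance on each period. Moreover,
\begin{equation}\label{eq:attau}
w(\tau,X_\tau)\ge V^{mix}(\tau,y_\tau)-\eps\ge\Lambda(s,x)-2\eps .
\end{equation}

\emph{Step 3: the noise sustains itself.} Let $\tau'$ be the end of the first period
with $S_j\ne*$, and let $\tau'=T$ if there is none. This is a stopping rule. Define
$\alpha$ to follow $\alpha^0$ until $\tau'$. On each later period $I_j$ it plays
$u^{\mu,a}$ with $\mu=\mu_{\ell_j}$ and $a=S_{j-1}$, or a fixed action if
$S_{j-1}=*$. This strategy is elementary. Against any $v\in\mathcal V_\delta(s)$ its
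realized control is fixed in advance on each period, and $\tau\le\tau'\le\tau+h$ a.s.

Consider the event on which $\sup_t|X_t|\le R$ and the conclusion of
Lemma~\ref{lem:fair} holds. Its probability is at least $1-2\eps/B$. On this event,
suppose that $t_j\ge\tau'$ and $S_{j-1}\ne*$. Since $2h\le\delta$, this seed is fair
for $I_j$. By \eqref{eq:fair} and \eqref{eq:mu},
\begin{equation}\label{eq:good}
\int_{I_j}\ell_j(u_r,v_r)\,dr\ge-2\eps h,
\end{equation}
and $\int_{I_j}f(u_r,v_r)\,dr\ge3ch$ for every $f$ in the net. If $I_j$ were not
noisy, (a) would give an $f$ in the net with $f(u_r,v_r)\le2c$ a.e.\ on $I_j$. Hence
$I_j$ is noisy and $S_j\neq*$. By induction, \eqref{eq:good} holds on every period
after $\tau'$.

Multiply the inequality of Lemma~\ref{lem:step} for $I_j$ by the indicator of
$\{\tau'\le t_j\}\in\F_{t_j}$, and sum over $j$. Off the event above, use
$|\ell_j|\le B$. This gives $\E[g(X_T)]\ge\E[w(\tau',X_{\tau'})]-C\eps$. By (b) and
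\eqref{eq:attau}, $V_\delta(s,x)\ge\Lambda(s,x)-C\eps$. $\diamond$

\subsection{Proof of Theorem \ref{thm:three}}
The three cases are exclusive and exhaustive. Condition (N) holds in cases 1 and 3,
and case 1 is covered by item 3 of Theorem~\ref{thm:main}. In cases 2 and 3 we make
the following choices. If $\HH^q(\ell)\ge0$, pick $\hat u_\ell$ such that
$\ell(\hat u_\ell,v)\ge-\eps$ for all quiet replies $v$ to $\hat u_\ell$. If
$\HH^q(\ell)\le0$, the compact set $Z\cap\{\ell\le0\}$ projects onto $\U$. It then
contains the graph of a Borel map $\gamma_\ell:\U\to\V$.

\medskip\noindent{\bf Case 2, lower bound.} Fix $\delta,\eps>0$ and a patched
sub-solution $w$ for $\min\{\HH^{mix},\HH^q\}$. For each $\ell\in\LL$ we have both an
action $\hat u_\ell$ and a finitely supported $\mu_\ell$ with rational weights and
$\ell(\mu_\ell,\cdot)\ge-\eps$. Choose $R$ as in Step 1 above, an integer
$K\ge B/\eps$, and $h\le\min\{h_0,\delta/(K+1),\eps/B\}$. Apply Lemma~\ref{lem:fair}
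with $\mathcal K=\LL$ and $\theta=\eps/B$.

On $I_j$ the controller looks at the previous $K$ periods. If one of them gave a seed,
he plays $u^{\mu,a}$, where $\mu=\mu_{\ell_j}$ and $a$ is the latest seed. Otherwise he
plays $\hat u_{\ell_j}$. Outside an event of probability $2\eps/B$, the integral
$\int_{I_j}\ell_j(u_r,v_r)\,dr$ is at least
\begin{itemize}
\item $-2\eps h$ if a seed is used, by fairness;
\item $-\eps h$ if no seed is used and $I_j$ is not noisy, since $v_r$ is then a quiet
reply to $\hat u_{\ell_j}$ for a.e.\ $r\in I_j$;
\item $-Bh$ if no seed is used and $I_j$ is noisy.
\end{itemize}
Among any $K+1$ consecutive periods at most one is of the last kind. Their total length
is at most $T/K+h$. Now \eqref{eq:sum} gives $V_\delta(s,x)\ge w(s,x)-C\eps$.

\medskip\noindent{\bf Case 2, upper bound.} Take a patched super-solution $w$, fix a
grid, and let $\delta<h$. Given $\alpha$, nature plays $v_0$ on $(t_j,t_j+\delta]$. If
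$\val\ell_j\le0$, she chatters on the rest of $I_j$, as in the proof of
Theorem~\ref{thm:main}. Otherwise $\HH^q(\ell_j)\le0$. She then continues the path
$X|_{[s,t_j]}$ by solving the differential equation in \eqref{eq:ODE}, from one stopping
rule to the next, with
\[
v_t=v_0\ \text{ on }(t_j,t_j+\delta],\qquad
v_t=\gamma_{\ell_j}(\alpha(t,y))\ \text{ on }(t_j+\delta,t_{j+1}],
\]
and she plays this $v$. The computation uses only $\F_{t_j}$, and its result is needed
only after $t_j+\delta$. Hence $v\in\mathcal V_\delta(s)$. Since $\sigma$ vanishes along
$y$ on $I_j$, uniqueness gives $X=y$ there. Her prediction of $u_t$ is therefore correct,
and $\ell_j(u_t,v_t)\le0$ on $(t_j+\delta,t_{j+1}]$. By \eqref{eq:sum} and
\eqref{eq:chatter}, $V_\delta(s,x)\le w(s,x)+C\eps+Bm\delta$.
Proposition~\ref{prop:perron} completes case 2.

\medskip\noindent{\bf Case 3.} We know that $V_{0+}=\Lambda$. Apply
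Proposition~\ref{prop:perron} with $\HH=\HH^q$ and $O=V^{mix}$.

Let $w$ be a patched sub-solution, and let $\alpha$ play $\hat u_{\ell_j}$ on $I_j$. If
$(v,\tau)$ is quiet for $\alpha$, then $X=y$ on $[s,\tau]$, and Lemma~\ref{lem:step} gives
\[
V^{mix}(\tau,y_\tau)\ge w(\tau,y_\tau)\ge w(s,x)-C\eps .
\]
Hence $\Lambda\ge w$. Now let $w$ be a patched super-solution and let $\alpha$ be
arbitrary. Reply with $v_t=\gamma_{\ell_j}(\alpha(t,y))$ on $I_j$, until the first grid
time $\tau$ with $w(\tau,y_\tau)\ge V^{mix}(\tau,y_\tau)$. This happens at $T$ at the
latest. The pair $(v,\tau)$ is quiet, and Lemma~\ref{lem:step} gives
$V^{mix}(\tau,y_\tau)\le w(\tau,y_\tau)\le w(s,x)+C\eps$. Hence $\Lambda\le w$, which
completes case 3.

\medskip\noindent{\bf The criterion.} In case 1, $H^q=+\infty$ and there is nothing to
prove. If $H^q\ge H^{mix}$, then $V^{mix}$ solves the equations of cases 2 and 3.

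Conversely, let $H^q<H^{mix}$ at some $(t_0,x_0,p,M)$. By continuity we may assume
$t_0>0$. Take the horizon $t_0$ and a smooth compactly supported $g$ with derivatives
$p,M$ at $x_0$. For $H=H^q$ or $H=H^{mix}$, write $H[g]=H(t_0,\cdot,g_x,g_{xx})$, and let
$\chi$ be smooth, compactly supported and within $\eps/2$ of $H[g]$. For $t$ near $t_0$,
the functions $g+(t_0-t)(\chi\pm\eps)$ are a super-solution and a sub-solution for $H$. In
cases 2 and 3, $V_{0+}$ is a sub-solution for $H^q$. Lemma~\ref{lem:comp} gives, for $t$
near $t_0$,
\[
V_{0+}\le g+(t_0-t)(H^q[g]+2\eps),\qquad
V^{mix}\ge g+(t_0-t)(H^{mix}[g]-2\eps).
\]
For small $\eps$, it follows that $V_{0+}(t,x_0)<V^{mix}(t,x_0)$. $\diamond$

\subsection{Proof of Theorem \ref{thm:cost}}
\begin{Lemma}\label{lem:cell}
Equation \eqref{eq:cell} is solvable for exactly one $\lambda$, and $\HH^{(\kappa)}$ is a
game functional. It is non-increasing in $\kappa$, and Lipschitz in $\kappa$ with constant
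$\operatorname{diam}\U$. Moreover $\HH^{(0)}=\HH^{mix}$, and
$\HH^{(\kappa)}\downarrow\HH^-$ as $\kappa\to\infty$, uniformly on compact subsets of
$C(\U\times\V)$.
\end{Lemma}
Proof: Let $\Psi\psi$ be the right side of \eqref{eq:cell}. The operator $\Psi$ is monotone
and commutes with the addition of constants, so it is non-expansive. Its values are
$\kappa$-Lipschitz. Fix $u_0\in\U$. Schauder's theorem, applied to
$\psi\mapsto\Psi\psi-\Psi\psi(u_0)$ on the $\kappa$-Lipschitz functions that vanish at
$u_0$, gives a solution. Necessarily $\lambda=\lim_n n^{-1}\Psi^n0$, which yields all the
assertions except the last. For the last one, take the Dirac measure at $u$ in
\eqref{eq:cell} to get $\lambda\ge\HH^-(f)$. Evaluating \eqref{eq:cell} at a maximum point
of $\psi$ gives
\[
\lambda\le\HH^-(f)+\max_{u,u',v}\big[f(u',v)-f(u,v)-\kappa\,d_\U(u,u')\big].
\]
The maximum tends to zero uniformly on compact sets of functions $f$. $\diamond$

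\medskip
By comparison, $V^{(\kappa)}$ is non-increasing and Lipschitz in $\kappa$, and
$V^{(\kappa)}\ge V^-$. If $w$ is a patched super-solution for $\HH^-$, then $w+\eps(T-t)$ is
a viscosity super-solution for $\HH^{(\kappa)}$ when $\kappa$ is large. Hence
$V^{(\kappa)}\downarrow V^-$.

Now fix $\kappa$. For $\ell\in\LL$ let $\psi_\ell$ solve \eqref{eq:cell} with $f=\ell$, and
put
\[
F_{\ell,u}(u',v)=\ell(u',v)-\kappa\,d_\U(u,u')+\psi_\ell(u')-\psi_\ell(u).
\]
Then $\val F_{\ell,u}=\HH^{(\kappa)}(\ell)$ for every $u$. Since $u\mapsto F_{\ell,u}$ is
continuous, we can choose finitely supported $\eps$-optimal mixed actions $\mu_\ell(u)$ and
$\nu_\ell(u)$ for this game that are Borel in $u$ and take finitely many values. Enlarge $B$
so that it also bounds all $F_{\ell,u}$ and $\psi_\ell$. The grid stays fixed as
$\delta\downarrow0$.

\medskip\noindent{\bf Upper bound.} Let $w$ be a patched super-solution for
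$\HH^{(\kappa)}$. Given $\alpha$, nature plays a fixed action on $(t_j,t_j+\delta]$. On the
rest of $I_j$ she plays $v_t=v^\nu_t$ with $\nu=\nu_{\ell_j}(u_{t-\delta})$. This defines
$v\in\mathcal V_\delta(s)$ recursively, in steps of length $\delta$. We have
\[
\ell_j\big(u_t,\nu_{\ell_j}(u_{t-\delta})\big)\le\eps+\kappa\,d_\U(u_{t-\delta},u_t)
+\psi_{\ell_j}(u_{t-\delta})-\psi_{\ell_j}(u_t).
\]
The terms with $\psi_{\ell_j}$ integrate to at most $2B\delta$ over $(t_j+\delta,t_{j+1}]$.
By the triangle inequality,
\[
\int_{s+\delta}^Td_\U(u_{t-\delta},u_t)\,dt\le\delta\Var(u).
\]
The pair $(u_{t-\delta},u_t)$ has a bounded number of jumps, so the chattering error vanishes
as $\rho\downarrow0$. Thus \eqref{eq:sum} gives
\[
\inf_{v\in\mathcal V_\delta(s)}\E[g(X_T)-\kappa\delta\Var(u)]\le w(s,x)+C\eps+3Bm\delta .
\]

\noindent{\bf Lower bound.} Let $w$ be a patched sub-solution for $\HH^{(\kappa)}$, and choose
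$R$ with $\PP(\sup_t|X_t|>R)\le\eps/B$ for all controls. Put $\eta=\delta^2$ and
$\delta'=\delta-\eta$, with $\delta$ small. The controller starts with any action. In $I_j$ he
switches only at the times $r=t_j+i\delta'$ with $i\ge1$ and $r+\delta'\le t_{j+1}$. At such a
time let $u$ be his current action. He divides $[0,1)$ into intervals whose lengths are the
weights of $\mu_{\ell_j}(u)$. The new action $u'$ is the one whose interval contains the
variable $\Theta$ of Lemma~\ref{lem:coin}, computed on $(r-\eta,r]$. This strategy is
elementary.

Take $\beta$ so small that, on $\{|X_{r-\eta}|\le R\}$, the law of $u'$ given $\F_{r-\eta}$ is
within $\eps/B$ of $\mu_{\ell_j}(u)$ in total variation. The variables $u$ and $\ell_j$ are
$\F_{r-\eta}$-measurable. So is nature's control on $(r-\eta,r+\delta']$, an interval of length
$\delta$. Therefore
\[
\E\int_r^{r+\delta'}F_{\ell_j,u}(u',v_t)\,dt\ge-C\eps\delta' .
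\]
Sum over the switching times. The terms with $\psi_{\ell_j}$ telescope within each period, and
at most $2\delta$ units of time per period are left uncovered. We get
\[
\E\Big[\sum_j\int_{I_j}\ell_j(u_t,v_t)\,dt-\kappa\delta'\Var(u)\Big]\ge-C\eps-4Bm\delta .
\]
There are at most $T/\delta'$ switches, so $\kappa(\delta-\delta')\Var(u)=O(\delta)$. By
\eqref{eq:sum}, this strategy guarantees $w(s,x)-C\eps-O(\delta)$. In both bounds let
$\delta\downarrow0$ and then $\eps\downarrow0$, and apply Proposition~\ref{prop:perron}.
$\diamond$

\section{Additional Modeling Comments}
We return to the question in \cite{S-note}. A randomizing device can be placed in the strong
formulation by adding an independent Brownian motion to the state as an extra coordinate. The
new diffusion matrix is nowhere zero, and by uniqueness the solutions of \eqref{eq:Isaacs} do
not depend on the new coordinate. So, for \emph{every} system that satisfies the standing
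assumption, a controller with this device obtains $V^-$ if nature has no lag, and $V^{mix}$ in
the limit of vanishing lag. If $\sigma$ is nowhere zero, the device adds nothing to the limit.

For nowhere zero $\sigma$, Theorem~\ref{thm:cost} also gives the order of the number of switches
needed. Its proof with $\kappa=0$ approaches $V^{mix}$ with $O(1/\delta)$ switches. Strategies
with $o(1/\delta)$ switches pay a vanishing cost for every $\kappa$, so in the limit they
guarantee at most $V^-$.

Two examples in dimension one show that the new equations differ from the classical ones and
from each other.
\begin{enumerate}
\item Let $dX_t=u_tv^1_t\,dt+v^2_t\,dW_t$, with $u,v^1\in\{-1,1\}$, $v^2\in[a,1]$,
$0\le a\le1$ and $d_\U(-1,1)=1$. Put $G_a(M)=\frac12\min\{a^2M,M\}$. Then $H^-=G_a(M)-|p|$ and
$H^{mix}=G_a(M)$. For $a>0$, the lag removes the drift uncertainty from the limit entirely. With
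a switching cost, $\psi=0$ solves \eqref{eq:cell} and
\[
H^{(\kappa)}=G_a(M)-\min\{|p|,\kappa/2\},
\]
so randomization pays exactly where $|p|>\kappa/2$. For $a=0$ and no cost we are in case 2 of
Theorem~\ref{thm:three}, and the Hamiltonian is $\min\{-|p|,M/2\}$. Nature can exploit either the
drift or the volatility, but not both at once.

\item Let $dX_t=(u_t-v_t)\,dW_t$, with $u,v\in\{-1,1\}$ and $g=\cos$. This is case 3, with
$H^{mix}=M$, $H^q=0$ and $H^-=\min\{0,2M\}$. Quiet paths are constant, so
\[
V^{mix}(s,x)=e^{-(T-s)}\cos x,\qquad
V_{0+}(s,x)=\min\{\cos x,\ e^{-(T-s)}\cos x\}.
\]
For $s<T$, the function $V_{0+}$ has a concave corner at $x=\pi/2$, where it vanishes at all times.
It is therefore not a sub-solution for $H^-$, nor for $\min\{H^{mix},H^q\}$. It differs from
$V^-$, from $V^{mix}$, and from the solution of the equation in case 2.
\end{enumerate}

If (N) and (Z) both fail, for instance when $\sigma=\sigma(x)$ vanishes on a non-empty proper
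closed set, we have only the bounds in item 1 of Theorem~\ref{thm:main}. We do not identify the
limit in that case.

\end{document}
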